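# Succinctness of GNNs over Graded Modal Logics on Random Graphs: A Size–Time Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-precision graph neural network (GNN) can be exponentially smaller than every equivalent program of graded modal substitution calculus (GMSC). The known proof uses stars with indistinguishable leaves. We study the same comparison on Erdős–Rényi graphs with $n$ nodes and expected degree $d$, where $\ln^5 n\le d\le n/2$ and programs may depend on $n$ and $d$. On these graphs the size gap disappears. With probability $1-o(1)$, in both the directed and the undirected model, every finite-precision GNN of size $m$ agrees at all nodes with a GMSC program of size $\mathrm{poly}(m,\log n)$. The cost reappears as running time. In the directed model, predicting degree parity with any fixed fidelity above $1/2$ requires the product of size and rounds to be $\Omega(\sqrt d/\log n)$, even with global counting and node identifiers. A feedforward GNN of size $\mathcal O(\log^2 n)$ computes this property exactly. A product of $\sqrt d\,\mathrm{poly}(m,\log n)$ suffices for every feedforward network with exact sums, so the tradeoff is tight up to polylogarithmic factors. For uniformly random undirected graphs we prove a lower bound of $\Omega(n^{1/11}/\log n)$. Both lower bounds cover graded modal formulas of arbitrary depth with shared subformulas.

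## 1 Introduction

Logical characterizations tell us which GNN classifiers have a symbolic description. Aggregate-combine GNNs capture graded modal logic (GML) (Barceló et al., 2020), and recurrent floating-point GNNs are equivalent to its recursive extension GMSC (Ahvonen et al., 2024). Anonymous (2027) showed that the description can be exponentially larger than the network. Their example is a network of $\mathcal O(k)$ bits that recognizes the even degrees below $2^k$. Every equivalent GMSC program has $\Omega(k2^k)$ bits.

That lower bound is proved on stars. All leaves of a star satisfy the same formulas, so a modality can only repeat one threshold test on the degree. The approximate version of the bound also uses a distribution over stars. Its authors ask when the data distribution permits a smaller description.

We answer this question for the standard random graph models. Here the star argument fails at modal depth two, where short formulas already distinguish all nodes. A recursive program can then apply one threshold to many different sets. The issue is how much it gains by doing so.

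Our contributions are:

- **Polynomial size.** On almost all graphs of a given order $n$ and expected degree $\ln^5 n\le d\le n/2$, every finite-precision GNN has an exact GMSC description of size polynomial in the network size and $\log n$ (Theorem 3.2).
- **A tight tradeoff.** In the directed model, the least size of an $r$-round program for degree parity is $1+\sqrt d/r$, up to factors polylogarithmic in $n$. This holds at every fixed fidelity strictly between $1/2$ and $1$ (Corollary 4.4). The upper bound extends to all feedforward networks with exact sums, with a factor polynomial in their size (Theorem 3.3).
- **An undirected separation.** On uniformly random undirected graphs, the same task requires size times rounds $n^{\Omega(1)}$ (Theorem 5.3). We do not determine the optimal exponent in this case.

The lower bounds must control tests that depend on the graph. For a fixed large set, few nodes have exactly a prescribed number of neighbors in it. A nested formula, however, builds its sets from earlier answers at all nodes, and might steer many counts onto its threshold at once. We prove that a small number of tests cannot do this.

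Table 1: Results for network size $m$, program size $s$ and $r$ rounds. Lower bounds are for fixed fidelity above $1/2$.

| Classifier | Random graph | Bound |
|---|---|---|
| Any finite-precision GNN | Directed or undirected, $\ln^5 n\le d\le n/2$ | $s\le\mathrm{poly}(m,\log n)$, rounds unrestricted |
| Any feedforward exact-sum network | Directed or undirected, $\ln^5 n\le d\le n/2$ | $s\le(1+\sqrt d/r)\,\mathrm{poly}(m,\log n)$ |
| Degree parity | Directed, $d\le n/2$ | $sr=\Omega(\sqrt d/\log n)$ |
| Degree parity | Undirected, edge probability $1/2$ | $sr=\Omega(n^{1/11}/\log n)$ |

**Significance for symbolic extraction.** On uniformly random graphs, output size alone is no obstacle to extracting recursive programs. An extractor that must return a formula, or a program with few rounds, still faces a barrier. For a feedforward network of size $m=\mathcal O(\log^2 n)$, size times rounds must be $2^{\Omega(\sqrt m)}$ merely to classify 51% of the nodes correctly on average.

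**Related work.** Kuusisto & Lutz (2026) survey the connections between GNNs and modal logic. Limit laws describe a fixed network or formula on growing random graphs (Adam-Day et al., 2023; Benedikt & Zhukovskii, 2026). Our formulas grow with the graph and may place their thresholds at typical degrees.

Identifying the nodes of a random graph from degree information goes back to Babai et al. (1980). Hella et al. (1996) used canonical labeling to compare the expressive power of logics on almost all structures. Ahvonen et al. (2023) simulate message-passing circuits in modal substitution calculus when identifiers are supplied. Theorem 3.2 combines these ideas. Theorem 3.3 adds the standard device of additive masking.

Bounding correlation with parity through sensitivity is classical in circuit complexity (Boppana, 1997). Conditioning on the rows of a random directed graph separately is standard for broadcast protocols (Chen & Grossman, 2019). Lemma 4.2 adapts the Fourier and encoding argument of Rao & Yehudayoff (2018) to biased measures and all concentration scales. The main new steps are the two arguments that handle adaptively chosen sets, in Theorems 4.3 and 5.3.

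## 2 Models and size measures

**Random graphs.** Let $V=\{1,\dots,n\}$, $0<p\le1/2$, $d=pn$ and $L=\ln n$. In the directed model $D(n,p)$, every ordered pair, including loops, is an edge independently with probability $p$. The undirected model $G(n,p)$ does the same for unordered pairs of distinct nodes. We write $A$ for the adjacency matrix and $N(v)$ for the out-neighborhood of $v$. Sets are identified with their indicator vectors, so $(Ax)_v=|N(v)\cap x|$.

Unless stated otherwise, node labels are arbitrary but fixed before the edges are drawn. They may include unique identifiers. The *fidelity* of one classifier to another is the probability that they agree at a uniform node of the random graph. Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant.

**Counting logic.** GML has Boolean connectives and modalities $\Diamond_{\ge a}\varphi$, stating that at least $a$ out-neighbors satisfy $\varphi$. A GMSC program gives each head predicate a base rule for round zero and an induction rule, which may refer to the head predicates of the previous round. It accepts a node if an accepting predicate ever holds there. Its *$r$-round classifier* considers only rounds $0,\dots,r-1$. Thus $r=1$ gives GML. GGMSC also has modalities that count nodes in the whole graph.

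Size counts gates and the binary lengths of thresholds. Shared subformulas count once, so rule bodies are Boolean circuits with modal gates.

**Networks.** A *finite-precision GNN* is a recurrent or layered R-simple network as in Anonymous (2027). Its update applies an affine map and a clipped ReLU to the node's state and the sum of its out-neighbors' states. All operations use a binary floating-point format, and each coordinate is summed in sorted order. The size $m$ counts all parameter bits, including initialization and readout. Each local operation has a Boolean circuit of size $\mathrm{poly}(m)$.

An *exact-sum network* is a finite sequence of layers. In each layer, a node computes a vector of nonnegative binary integers, receives the exact sum of its out-neighbors' vectors, and updates its state. All local maps are Boolean circuits, of total size $m$. This covers feedforward fixed-point GNNs whose accumulators do not overflow.

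*Degree parity* accepts the nodes of even out-degree. It has a one-layer exact-sum network of size $\mathcal O(\log n)$. By Anonymous (2027, Theorem 3.2), on $n$-node graphs it also has a layered finite-precision GNN of size $\mathcal O(\log^2n)$ and depth $\mathcal O(\log n)$.

**Tools.** Besides the Chernoff and Hoeffding bounds, we use four standard facts.

- A nonnegative supermartingale ever exceeds $e^\zeta$ times its initial value with probability at most $e^{-\zeta}$ (Ville's inequality).
- A family of subsets of $V$ that shatters no set of size $k$ has at most $(n+1)^k$ members (Sauer, 1972).
- If independent integer variables have largest point probabilities $q_i$, then every point probability of their sum is at most $C(\sum_i(1-q_i))^{-1/2}$ (Rogozin, 1961).
- For even $t\ge4$, a sum of $t$-wise independent $[0,1]$-valued variables with total mean $\mu$ deviates from $\mu$ by at least $2\sqrt{t\mu+t^2}$ with probability at most $8\cdot2^{-t}$ (Bellare & Rompel, 1994).

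## 3 Polynomial extraction from broken symmetry

In this section $d\ge L^5$, and the graph is drawn from either model. We first define node identifiers inside the logic.

**Lemma 3.1 (Identifier lemma).** *There are $\ell=\lceil10L\rceil$ GML formulas of modal depth two and size $\mathrm{poly}(L)$, depending only on $n$, $p$ and the model and using no labels, whose truth values distinguish all nodes with probability $1-o(1)$.*

*Proof.* We first find many degree values with similar frequencies. Let $\pi$ be the binomial mass function of a degree. At its mode it is $\Omega(d^{-1/2})$, which exceeds $L^2/d$. Beyond $d+3\sqrt{dL}$ it is below $1/n$. For $|a-d|\le4\sqrt{dL}$,
$$\pi(a+1)/\pi(a)=1+\mathcal O(\sqrt{L/d}).$$
Since $L\sqrt{L/d}\to0$, there is an integer $a_0$ in this range such that $\pi(a)=(1+o(1))L^2/d$ whenever $|a-a_0|\le100L$.

In the directed model, degrees are independent. In the undirected model, the events that two given nodes have degree $a$ have covariance
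$$p(1-p)\bigl(\pi'(a-1)-\pi'(a)\bigr)^2=\mathcal O(L/d)\,\pi(a)^2,$$
where $\pi'$ is the mass function of $\mathrm{Bin}(n-2,p)$. Let $\mathcal E$ be the event that each of these $\mathcal O(L)$ values is the degree of between $L^2/(2p)$ and $2L^2/p$ nodes. Chebyshev's inequality gives $\Pr[\mathcal E]=1-\mathcal O(1/L)$.

For $1\le i\le\ell$, put $a_i=a_0+5i$ and $W_i=\{u:|\deg u-a_i|\le2\}$. These sets are disjoint, and each is defined by two modalities. The $i$th identifier bit of $v$ is the parity of $|N(v)\cap W_i|$. A formula of size $\mathrm{poly}(L)$ computes it whenever this count is at most $40L^2$.

Fix $v\ne v'$, and condition on the graph obtained by deleting all edges leaving $v$ or $v'$. For $u\notin\{v,v'\}$, its remaining degree satisfies $\deg^-u\le\deg u\le\deg^-u+2$. Among these nodes, define
$$U_i=\{u:a_i-2\le\deg^-u\le a_i\},\qquad U_i'=\{u:a_i-4\le\deg^-u\le a_i+2\}.$$
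Whatever the deleted edges are, $U_i\subseteq W_i\setminus\{v,v'\}\subseteq U_i'$. The event $\mathcal E$ implies $|U_i|\ge1/p$ and $|U_i'|\le18L^2/p$. These inequalities depend only on the conditioned graph, so we may assume them. Chernoff's bound then gives $|N(v)\cap W_i|\le40L^2$ except with probability $e^{-6L^2}$.

Now condition on everything except the edges from $v$ to $\bigcup_iU_i$. This fixes the sets $W_i\setminus\{v,v'\}$ and the number of neighbors of $v'$ in each. The corresponding parities for $v$ are independent, and each takes either value with probability at most $(1+e^{-2})/2<2/3$. The nodes $v,v'$ lie in at most two of the $W_i$. Their identifiers therefore coincide with probability at most $\ell^2(2/3)^{\ell-2}\le n^{-3}$. A union bound over pairs finishes the proof. □

**Theorem 3.2 (Polynomial extraction).** *Let $L^5\le d\le n/2$. In either model there is a set $\mathcal G$ of graphs, of probability $1-o(1)$, with the following property. Every finite-precision GNN of size $m$ has a GMSC program of size $\mathrm{poly}(m,L)$ that agrees with it at every node of every graph in $\mathcal G$, under every labeling.*

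*Proof.* Let $\mathcal G$ consist of the graphs on which Lemma 3.1 succeeds. The head predicates of a node store its identifier, its network state, one accumulator per coordinate, and a counter $(c,z)$. The counter has the same value at all nodes. Its outer component $c$ runs through the floats in summation order, and its inner component $z$ runs through $\{0,1\}^\ell$.

In each round and for each coordinate $i$, a node evaluates
$$\Diamond_{\ge1}\bigl(\text{identifier}=z\ \wedge\ \text{coordinate }i=c\bigr).$$
If this holds, it adds $c$ to accumulator $i$ in floating-point arithmetic. Identifiers are distinct, so one cycle of the counter adds every neighbor's value exactly once and in the prescribed order. The node then applies the network update, evaluates the readout, and resets its accumulators. Base rules perform the initialization and the initial readout. A layered network uses an additional layer counter and reads out only at the end. All these operations have circuits of size $\mathrm{poly}(m,L)$. □

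This program is small but slow. For exact sums, we can reduce the time to about $\sqrt d$. We mask the messages so that every count lies near $d/2$, and then move the count across a fixed threshold.

**Theorem 3.3 (Fast extraction).** *Let $L^5\le d\le n/2$, and fix either model and a labeling. For every exact-sum network of size $m$ and every $r\ge1$, there is a GMSC program of size $(1+\sqrt d/r)\,\mathrm{poly}(m,L)$ whose $r$-round classifier agrees with the network at all nodes with probability $1-o(1)$.*

*Proof.* Let $t=2\lceil C\ln(nm)\rceil$ for a large constant $C$. With probability $1-o(1)$, identifiers are distinct, and all degrees lie in $[d/2,2d]$ and within $t\sqrt d$ of $d$. Fix such a graph. If $d\le(300t)^2$, the thresholds $1,\dots,2d$ count each message bit directly, within the size bound. Assume $d>(300t)^2$.

*Masking.* Put $b=m+\lceil\log_2(n+1)\rceil$, so that all sums are below $2^b$. Let $D\in[d,2d)$ be a power of two. Evaluate a random polynomial of degree less than $t$, over a sufficiently large binary field, at each identifier. This gives the nodes $t$-wise independent uniform pairs consisting of a mask $z(u)\in\mathbb Z_{2^b}$ and a bucket in $\{1,\dots,D\}$. For each polynomial, the evaluation has a circuit of size $\mathrm{poly}(m,L)$.

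Let $f(u)$ be one coordinate of the network's true message in one layer. It does not depend on the polynomial. We have
$$\sum_{u\in N(v)}f(u)\equiv\sum_{u\in N(v)}\bigl((f(u)+z(u))\bmod2^b\bigr)-\sum_{u\in N(v)}z(u)\pmod{2^b}.$$
It therefore suffices to compute $|N(v)\cap X|$ whenever $X$ is the set of nodes at which a given bit of $z$, or of $f+z\bmod2^b$, equals one. For each such $X$, the pairs of membership bit and bucket are uniform and $t$-wise independent.

Put $w=5t\sqrt d$ and $J=\lceil50w\rceil\le D$. Apply the Bellare–Rompel inequality and a union bound over $\mathrm{poly}(n,m)$ events. With probability at least $1-1/n$, all $v$ and all these $X$ satisfy:

1. $|N(v)\cap X|$ is within $w$ of $d/2$;
2. every bucket contains at most $5t$ elements of $N(v)\cap X$;
3. the first $J$ buckets together contain at least $3w$ elements of $N(v)\cap X$.

Indeed, the three means are $\deg(v)/2$, at most $1$, and at least $6w$. By averaging, one fixed polynomial satisfies these conditions with probability $1-o(1)$ over the graph. We build it into the program.

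*Scanning.* Put $a=\lfloor d/2-w\rfloor\ge1$. Let $c_j$ count the elements of $N(v)\cap X$ outside the first $j$ buckets. Then $c_0\ge a>c_J$, and consecutive values differ by at most $5t$. Hence some $c_j$ lies in $[a,a+5t)$.

A common counter runs through $j=0,\dots,J$. Using the thresholds $1,\dots,5t$, node $v$ counts the elements of each bucket and maintains $c_0-c_j$. Using the thresholds $a,\dots,a+5t$, it detects when $c_j\in[a,a+5t)$ and reads $c_j$ exactly. It thereby obtains $c_0$.

Processing all bits, coordinates and layers in order takes $R=\sqrt d\,\mathrm{poly}(m,L)$ applications of one modal circuit of size $\mathrm{poly}(m,L)$. The circuit then sets the verdict and keeps its state fixed. Composing $\lceil R/r\rceil$ applications in each round, including round zero, proves the theorem. □

## 4 A tight tradeoff on directed graphs

We prove the lower bounds in a model stronger than the logic. A *threshold procedure* of length $T\ge1$ chooses tests $(x_j,a_j)$ with $x_j\subseteq V$, for $j=1,\dots,T$. The answer to test $j$ is the whole vector
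$$\bigl([(Ax_j)_v\ge a_j]\bigr)_{v\in V}.$$
Each test, and the final verdict at each node, may be an arbitrary function of all earlier answers.

The $r$-round classifier of a GGMSC program of size $s$ is a threshold procedure of length $sr$. To see this, evaluate its gates in topological order, round by round. The truth set of each argument is known from the labels and earlier answers. A local modality costs one test, and Boolean gates and global modalities cost none.

The next lemma takes the place of the breakpoint argument on stars.

**Lemma 4.1 (Pivot lemma).** *In either model, suppose that every test of a threshold procedure of length $T$ satisfies*
$$\mathbb E\bigl[\,|x_j|\cdot\#\{v:(Ax_j)_v=a_j-1\}\bigr]\le\rho n^2.\tag{1}$$
*Then its fidelity to degree parity is at most $1/2+\mathcal O(T\rho+d^{-1/2})$.*

*Proof.* Choose a possible edge $(v,u)$ uniformly. Let $A^0$ and $A^1$ be $A$ with this edge absent and present. The law of $(A^1,v)$ has density $\deg(v)/\mathbb E\deg(v)$ relative to that of $(A,v)$, so their total variation distance is $\mathcal O(d^{-1/2})$. The same bound holds for $A^0$, since $A$ is a mixture of $A^0$ and $A^1$ with weights $1-p\ge p$.

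The degree of $v$ has different parities in $A^0$ and $A^1$. If all answers agree, exactly one of the two verdicts at $v$ is correct. Twice the fidelity is therefore at most $1+\Pr[\text{answers differ}]+\mathcal O(d^{-1/2})$.

At the first test with different answers, $u\in x_j$ and $(A^0x_j)_v=a_j-1$, or, in the undirected model, the same holds with $u$ and $v$ exchanged. The triple $(A^0,v,u)$ is distributed as $(A,v,u)$ conditioned on an event of probability at least $1/2$. By (1), the answers differ with probability $\mathcal O(T\rho)$. □

Let $\beta$ be the law of one row of $D(n,p)$. Learning a little about a row can make its count predictable on only a limited number of sets. Appendix A proves the following quantitative form.

**Lemma 4.2 (List lemma).** *Let $B\subseteq\{0,1\}^n$ satisfy $\beta(B)\ge e^{-h}$, and let $4/n\le\gamma\le1$. Draw $y$ from $\beta(\cdot\mid B)$. The number of $x\in\{0,1\}^n$ with $\max_a\Pr[\langle y,x\rangle=a]\ge\gamma$ is at most*
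$$M_\gamma=\exp\bigl(C(h+L/\gamma^2)/p\bigr).$$

The lists depend on the answers, so a direct union bound over them is invalid. We start tracking a set at the first moment it enters the list of any row.

**Theorem 4.3 (Directed lower bound).** *On $D(n,p)$ with $p\le1/2$, every threshold procedure of length $T$ has fidelity at most $1/2+\mathcal O(TL/\sqrt d)$ to degree parity.*

*Proof.* We may assume $TL\le\sqrt d$.

*Conditioning.* Reveal the $nT$ answer bits one at a time, test by test. After $\tau$ bits, the consistent matrices form a product $\prod_vB_v^\tau$ of sets of rows. Each step changes only one factor. For $x\subseteq V$ and $0\le a\le n$, define the martingales
$$Z_v^\tau(x,a)=\Pr\bigl[(Ax)_v=a\mid\text{first }\tau\text{ bits}\bigr]=\beta\bigl(\langle y,x\rangle=a\mid B_v^\tau\bigr).$$
Their initial value $Z^0(x,a)$ does not depend on $v$.

Once the other rows are fixed, the entire run is determined by the $T$ answers at $v$. Thus $B_v^{nT}$ has at most $2^T$ possible values, and each value $B$ occurs with probability at most $\beta(B)$. Put $h=T+2L\le3\sqrt d$, and call a set *large* if its measure is at least $e^{-h}$. With probability at least $1-1/n$, all $B_v^\tau$ are large.

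*One scale.* Let $\gamma_0$ be the power of two in $(L/(2\sqrt d),L/\sqrt d]$. There are at most $L$ powers of two $\gamma$ with $\gamma_0\le\gamma<1$. Suppressing $(x,a)$, write
$$\Phi_\gamma^\tau=\sum_v\min(Z_v^\tau,\gamma),\qquad\Psi_\gamma=\max\Bigl(nZ^0,\ \max_\tau\Phi_\gamma^\tau\Bigr).$$
We bound $\Psi_{2\gamma}$ in terms of $\Psi_\gamma$, simultaneously for all $(x,a)$.

Let $\sigma$ be the first time at which some $Z_v^\tau$ is at least $\gamma$, with $\sigma=\infty$ if there is none. Before time $\sigma$ we have $\Phi_{2\gamma}^\tau=\Phi_\gamma^\tau$. If $\sigma=0$, then $\Phi_{2\gamma}^\sigma\le nZ^0$. If $0<\sigma<\infty$, only one row is at or above $\gamma$ at that time. In both cases,
$$\Phi_{2\gamma}^\sigma\le\Psi_\gamma+\gamma.$$
Consider
$$P^\tau=\prod_v\left(1+\frac{\min(Z_v^\tau,2\gamma)}{2\gamma L}\right).$$
Each factor is a concave function of a martingale, and only one predetermined factor moves at each step. Hence $P^\tau$ is a supermartingale. For $0\le u\le1/L$ we have $u/(1+1/L)\le\ln(1+u)\le u$. Apply Ville's inequality from time $\sigma$. Conditionally on the history up to $\sigma$, with probability at least $1-e^{-\zeta}$,
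$$\Psi_{2\gamma}\le(1+1/L)\bigl(\Psi_\gamma+\gamma+2\gamma L\zeta\bigr).\tag{2}$$
If $\sigma=\infty$, then (2) holds automatically.

Let $I(x,a)$ be the event that $\sigma<\infty$ and all $B_v^\sigma$ are large. It is determined by the history up to $\sigma$. A run contains at most $nT+1$ different sets $B_v^\tau$. By Lemma 4.2, at most $(nT+1)(n+1)M_\gamma\le n^3M_\gamma$ of the events $I(x,a)$ occur in any run. Consequently,
$$\sum_{x,a}\Pr[I(x,a)\text{ occurs and (2) fails}]\le e^{-\zeta}\sum_{x,a}\Pr[I(x,a)]\le e^{-\zeta}n^3M_\gamma.$$
Choose $\zeta=\ln M_\gamma+6L$. With probability at least $1-2/n$, all sets are large and (2) holds for every scale and every $(x,a)$.

*All scales.* Start from $\Psi_{\gamma_0}\le nZ^0+n\gamma_0$ and iterate (2). The factors $1+1/L$ multiply to at most $e$, so
$$\Psi_1\le e\,nZ^0+\mathcal O\left(n\gamma_0+\frac{Lh}{p}+\frac{L^2}{p\gamma_0}\right)=e\,nZ^0+\mathcal O\left(\frac{nL}{\sqrt d}\right).$$
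For nonempty $x$, the binomial bound $Z^0\le C/\sqrt{p|x|}$ gives $|x|Z^0\le Cn/\sqrt d$.

Just before test $j$, the pair $(x_j,a_j-1)$ is known. The conditional expectation of $\#\{v:(Ax_j)_v=a_j-1\}$ is then $\Phi_1^\tau(x_j,a_j-1)$, or zero if $a_j-1$ is out of range. This is at most $\Psi_1$, and always at most $n$. Thus (1) holds with $\rho=\mathcal O(L/\sqrt d)$, and Lemma 4.1 applies. □

Combining Theorems 3.3 and 4.3 gives the tradeoff.

**Corollary 4.4 (Size–time tradeoff).** *Fix $0<\delta<1/2$ and let $L^5\le d\le n/2$. For $r\ge1$, let $s(r)$ be the least size of a GMSC program whose $r$-round classifier has fidelity at least $1/2+\delta$ to degree parity on unlabeled $D(n,p)$. For large $n$,*
$$\Omega\left(1+\frac{\delta\sqrt d}{rL}\right)\le s(r)\le\left(1+\frac{\sqrt d}{r}\right)\mathrm{poly}(L).$$
*The same bounds hold for GGMSC, and the lower bound holds under every fixed labeling.*

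**Interpretation of the tradeoff.** On stars, additional rounds cannot replace missing thresholds. On random directed graphs, rounds and size are interchangeable up to polylogarithmic factors. The quantity that cannot be reduced is the total number of tests, which must be about as large as the spread $\sqrt d$ of the degrees.

## 5 A separation on undirected graphs

In an undirected graph, each edge affects the answers at both endpoints. The rows are no longer conditionally independent, so the preceding proof fails. We replace its lists by lists that depend only on the tested sets. We then recover independence separately for each set outside the list.

Throughout this section the graph is $G(n,1/2)$, entropies are in bits, and
$$K=\lfloor n^{1/11}\rfloor,\qquad T\log_2(n+1)\le K.$$
Let $X$ be a tuple of at most $T$ subsets of $V$. For $Q\subseteq V$, the *$X$-sums* of a vector $y\in\{0,1\}^Q$ are its inner products with the restrictions to $Q$ of the members of $X$. They take at most $2^K$ joint values.

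A set $Q$ of size $2K$ *hides* $x\subseteq V$ from $X$ if, for uniform $y\in\{0,1\}^Q$,
$$H\bigl(\langle y,x\rangle\bmod2\ \big|\ X\text{-sums of }y\bigr)\ge1/2.$$
Call $x$ *fresh for $X$* if $K^5$ pairwise disjoint sets hide it. Let $\mathcal L(X)$ be the family of sets that are not fresh.

**Lemma 5.1 (Few sets are not fresh).** *The family $\mathcal L(X)$ contains every member of $X$ and has size at most $(n+1)^{2K^6}$. For the empty tuple, it contains only sets of size less than $K^5$.*

*Proof.* No set hides a member of $X$. If $X$ is empty, every $Q$ of size $2K$ that meets $x$ hides it. Since $2K^6\le n$, this proves the last assertion.

For any $Q$ of size $2K$,
$$\sum_{u\in Q}H(y_u\mid X\text{-sums})\ge H(y\mid X\text{-sums})\ge K.$$
Thus some $u_Q\in Q$ has conditional entropy at least $1/2$. Suppose that $\mathcal L(X)$ shatters a set of size $2K^6$. Split this set into $K^5$ parts $Q$ of size $2K$. Some $x\in\mathcal L(X)$ meets each part exactly in $u_Q$. Every part then hides $x$, a contradiction. Sauer's lemma gives the size bound. □

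Call $x$ *spread* if no integer occurs more than $7n/K$ times among the entries of $Ax$.

**Lemma 5.2 (Fresh sets are spread).** *For every fixed $X$ and every fixed $x$ fresh for $X$, there are a function $F$ of the graph and a set of "good" values of $F$ such that:*

1. *$F$ determines $Ax'$ for every member $x'$ of $X$;*
2. *$F$ is good with probability at least $1-e^{-Kn/1024}$;*
3. *given any good value of $F$, the set $x$ is spread with probability at least $1-(n+1)e^{-K^7/16}$.*

*Proof.* Choose disjoint sets $Q_1,\dots,Q_{K^5}$ that hide $x$. From the remaining nodes, form as many disjoint groups $R_1,\dots,R_g$ of size $8K^3$ as possible. Then $g\ge n/(16K^3)$, and at most $2K^6+8K^3\le n/K$ nodes belong to no group.

The blocks $A[R_i,Q_k]$ are independent uniform matrices. The *sketch* of a block consists of the $X$-sums of each of its rows and each of its columns. Let $F$ consist of all sketches and the status of all node pairs outside the blocks. This proves item (1). Given $F$, the blocks remain independent, each conditioned on its own sketch.

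For item (2), let $v\in R_i$, and put $\xi_{vk}=|N(v)\cap x\cap Q_k|$. Given the row sums of block $(i,k)$, the parities of the $\xi_{vk}$ are independent over $v\in R_i$. Each has conditional entropy at least $1/2$. The column sums have entropy at most $2K^2$. Mutual information is superadditive over conditionally independent variables, so
$$\sum_{v\in R_i}I\bigl(\xi_{vk}\bmod2\,;\ \text{column sums}\ \big|\ \text{row sums}\bigr)\le2K^2.$$
Call $v$ *regular* if its term in this sum, averaged over $k$, is at most $1/4$. All but a $1/K$ fraction of each group is regular. Regularity does not depend on the graph.

Let $\eta_{vk}\in[0,1]$ be the entropy of $\xi_{vk}\bmod2$ given the observed value of the sketch. For fixed $v$, these variables are independent over $k$. If $v$ is regular, their average has expectation at least $1/4$. By Hoeffding's inequality, the average is below $1/8$ with probability at most $e^{-K^5/32}$.

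Call a group *spoiled* if this happens for one of its regular nodes. Call $F$ good if fewer than $g/K$ groups are spoiled. Groups are independent, so $F$ fails to be good with probability at most
$$2^g\bigl(8K^3e^{-K^5/32}\bigr)^{g/K}\le e^{-K^4g/64}\le e^{-Kn/1024}.$$

For item (3), condition on a good value of $F$ and fix an integer $a$. Let $v$ be a regular node of an unspoiled group. At least $K^5/16$ indices $k$ have $\eta_{vk}\ge1/16$. For these indices, the largest point probability of $\xi_{vk}$ is bounded away from one. The count $(Ax)_v$ is a constant plus the independent sum $\sum_k\xi_{vk}$. Rogozin's inequality gives
$$\Pr[(Ax)_v=a\mid F]=\mathcal O(K^{-5/2})\le1/K.$$

Let $Y_i$ be the fraction of nodes in $R_i$ with count $a$. Given $F$, the $Y_i$ are independent. Spoiled groups, irregular nodes and the remaining nodes each contribute at most $g/K$ to $\mathbb E\sum_iY_i$. By Chernoff's bound, $\sum_iY_i\le6g/K$ except with probability $e^{-g/K}\le e^{-K^7/16}$. Including the nodes outside the groups, at most $7n/K$ nodes then have count $a$. Take a union bound over $0\le a\le n$. □

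**Theorem 5.3 (Undirected lower bound).** *On $G(n,1/2)$, every threshold procedure of length $T$ has fidelity at most $1/2+\mathcal O(TL/n^{1/11})$ to degree parity. In particular, an $r$-round GGMSC classifier of size $s$ with fixed fidelity above $1/2$ has $sr=\Omega(n^{1/11}/L)$.*

*Proof.* The bound is trivial unless $T\log_2(n+1)\le K$. Under this assumption there are at most $2^{n(T+2)}=e^{o(Kn)}$ pairs $(X,x)$. By Lemma 5.2(2), except with probability $e^{-n}$, the value of $F$ is good for all fresh pairs simultaneously.

Write $X^j=(x_1,\dots,x_j)$ for the first $j$ tested sets. Fix $j$ and condition on the exact counts $Ax_1,\dots,Ax_{j-1}$. They determine the first $j-1$ answers, and hence both $X^{j-1}$ and $X^j$. In particular, the family
$$\mathcal L(X^j)\setminus\mathcal L(X^{j-1})$$
is fixed before test $j$ is answered.

Every $x$ in this family is fresh for $X^{j-1}$. The conditioning event says precisely that the members of the now fixed tuple $X^{j-1}$ have prescribed counts. By Lemma 5.2(1), this event is determined by the function $F$ of the pair $(X^{j-1},x)$. Item (3) therefore still applies: the conditional probability that $F$ is good and $x$ is not spread is at most $(n+1)e^{-K^7/16}$.

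Sum over the family using Lemma 5.1, and then over $j$. Except with probability
$$e^{-n}+T(n+1)^{2K^6+1}e^{-K^7/16}\le1/n,$$
every set that enters the list at some step is spread.

The tested set $x_j$ belongs to $\mathcal L(X^j)$. It either entered at some step or belongs to $\mathcal L(X^0)$. Outside the exceptional event, it is therefore spread or has fewer than $K^5$ elements. Thus (1) holds with $\rho=7/K+K^5/n+1/n=\mathcal O(1/K)$. Lemma 4.1 completes the proof. □

## 6 Discussion and conclusion

The exponential size advantage of finite-precision GNNs over GMSC vanishes on random graphs of known order and expected degree between $\ln^5 n$ and $n/2$. On uniformly random graphs, directed or undirected, an advantage of $2^{\Omega(\sqrt m)}$ remains over every formula and every program that runs for $\mathrm{poly}(m)$ rounds. In the directed model we have determined the whole tradeoff for degree parity, up to polylogarithmic factors.

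Two quantitative questions remain. For uniformly random undirected graphs, the optimal exponent lies between $1/11$ and $1/2$. For general floating-point networks, we obtain polynomial size but no tight time bound, because the masking in Theorem 3.3 requires exact sums.

## A Proof of the list lemma

The Fourier recursion and the encoding below follow Rao & Yehudayoff (2018, Section 3). We give the whole argument because we need different parameters. Write $\mu=\beta(\cdot\mid B)$, draw $y$ from $\mu$, and put $p_j=\mu(y_j=1\mid y_{<j})$.

**Most coordinates remain random.** Call $j$ *balanced* for $y$ if $p/2\le p_j\le3p/2$. In that case $p_j(1-p_j)\ge p/8$. Put
$$\kappa_j=\sqrt{pp_j}+\sqrt{(1-p)(1-p_j)}\le1.$$
For unbalanced $j$, we have $1-\kappa_j\ge\frac12(\sqrt p-\sqrt{p_j})^2\ge p/40$. Each factor of
$$\prod_j\frac1{\kappa_j}\sqrt{\frac{\beta(y_j)}{\mu(y_j\mid y_{<j})}}=\sqrt{\beta(B)}\prod_j\frac1{\kappa_j}$$
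has mean one given $y_{<j}$. Hence $\mathbb E\prod_j\kappa_j^{-1}\le e^{h/2}$. By Markov's inequality, $y$ has more than $b=(20h+80L)/p$ unbalanced coordinates with probability at most $n^{-2}$.

**Fourier recursion.** Fix $x$ and $\theta$, and define
$$F_j=\mathbb E\left[\exp\Bigl(i\theta\sum_{k\ge j}x_ky_k\Bigr)\ \Big|\ y_{<j}\right].$$
Let $F^0,F^1$ be the values of $F_{j+1}$ for $y_j=0,1$, taking the value zero on an impossible branch. Let $\phi_j=\arg F^1-\arg F^0$, or zero if either value vanishes. This angle depends only on $\theta$, $y_{<j}$ and $x_{>j}$.

Put $\alpha_j=\phi_j+\theta x_j$ and $w_j=p_j(1-p_j)$. Since $F_j=(1-p_j)F^0+p_je^{i\theta x_j}F^1$, the number $|F_j|^2$ is the quadratic form of
$$\begin{pmatrix}1-p_j&\sqrt{w_j}\cos\alpha_j\\ \sqrt{w_j}\cos\alpha_j&p_j\end{pmatrix}$$
at the vector $(\sqrt{1-p_j}\,|F^0|,\sqrt{p_j}\,|F^1|)$. The matrix is positive semidefinite, with trace one and determinant $w_j\sin^2\alpha_j$. Its largest eigenvalue is therefore at most $1-w_j\sin^2\alpha_j$. Thus
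$$|F_j|^2\le(1-w_j\sin^2\alpha_j)\,\mathbb E\bigl[|F_{j+1}|^2\mid y_{<j}\bigr].$$
Iteration gives
$$|F_1|^2\le\mathbb E_y\prod_j(1-w_j\sin^2\alpha_j).\tag{3}$$

**Encoding.** Call $j$ *active* for $(\theta,y,x)$ if it is balanced and $|\sin\alpha_j|\ge\frac12|\sin\theta|$. Because
$$|\sin\theta|\le|\sin\phi_j|+|\sin(\phi_j+\theta)|,$$
at most one value of $x_j$ makes a balanced coordinate inactive, once $x_{>j}$ is known.

Put $q=\lceil256/(p\gamma^2)\rceil$. Fix $\theta$ and a vector $y$ with at most $b$ unbalanced coordinates. We can reconstruct $x$, from its last coordinate to its first, from its active set and its values on the active and unbalanced coordinates. Hence at most $2^b(2n+1)^q$ vectors $x$ have fewer than $q$ active coordinates.

Now draw $\theta$ uniformly from $[0,2\pi]$. Call $x$ *exceptional* if, with probability greater than $n^{-2}$ over $(\theta,y)$, there are at most $b$ unbalanced and fewer than $q$ active coordinates. By averaging, the number of exceptional vectors is at most
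$$n^22^b(2n+1)^q\le\exp\bigl(C(h+L/\gamma^2)/p\bigr).$$

For every other $x$, there are at least $q$ active coordinates with probability at least $1-2n^{-2}$. Each contributes a factor of at most $\exp(-p\sin^2\theta/32)$ to (3). Fourier inversion and Jensen's inequality give, for every integer $a$,
$$\Pr[\langle y,x\rangle=a]\le\mathbb E_\theta|F_1|\le\mathbb E_\theta\,e^{-pq\sin^2\theta/64}+\frac{\sqrt2}{n}\le\frac8{\sqrt{pq}}+\frac{\sqrt2}{n}<\gamma.$$
The third inequality uses $\mathbb E_\theta e^{-c\sin^2\theta}\le c^{-1/2}$, which follows from $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. The last uses the choice of $q$ and $\gamma\ge4/n$. This proves Lemma 4.2. □
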